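# Strong convergence of a viscosity proximal algorithm for the lasso without a contraction: the exact condition on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Gong proved strong convergence of the iteration $x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(x_n))$ for a contraction $h$. We allow $h$ to be merely nonexpansive. For step sizes in a compact subset of $(0,2/L)$, we determine all weight sequences for which the iterates converge to a solution of the associated variational inequality for every lasso with $\|A\|^2\le L$, every nonexpansive $h$, and every starting point. For weights of bounded variation, the condition is $\sum\alpha_n=\infty$ and $\sum\alpha_n^3<\infty$. For $\alpha_n=(n+2)^{-s}$ this means $1/3<s\le1$, whereas the Attouch–Czarnecki approach gives $1/2<s\le1$. Sufficiency follows from a Hilbert space theorem that contains the theorem of Tian and Gong. It assumes demicompactness and a nonempty bounded solution set for the variational inequality. If that set is not a singleton, it also assumes a polyhedral set of minimizers and a refined error bound.

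**Keywords:** lasso; $Q$-lasso; proximal method; viscosity approximation; nonexpansive mapping; variational inequality

## 1 Introduction

Given an $m\times d$ matrix $A$, a vector $b\in\mathbb R^m$, and $\gamma>0$, the penalized form of Tibshirani's lasso [1] is

$$\min_{x}\ \frac12\|Ax-b\|_2^2+\gamma\|x\|_1. \tag{1.1}$$

If the observation is only known to lie in a closed convex set $Q$, typically a ball around $b$, one is led to the $Q$-lasso [2]:

$$\min_{x}\ \frac12\|(I-P_Q)Ax\|_2^2+\gamma\|x\|_1. \tag{1.2}$$

Both are instances of the problem

$$\min_{x\in H}\ f(x)+g(x), \tag{1.3}$$

where $H$ is a real Hilbert space, $f$ is convex and differentiable, and $g$ is proper, lower semicontinuous, and convex. We assume throughout that the solution set $S$ of (1.3) is nonempty.

Xu [3] studied the proximal gradient method for these problems. Tian and Gong [4] combined it with the viscosity method of Moudafi [5] and Xu [6]:

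$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}\big(x_n-\lambda_n\nabla f(x_n)\big),\qquad \alpha_n\in(0,1). \tag{1.4}$$

Their main result [4, Theorem 3.5] assumes that $h$ is a contraction and that

- (C1) $\nabla f$ is $L$-Lipschitzian and $0<\underline\lambda\le\lambda_n\le2/L$;
- (C2) $\alpha_n\to0$;
- (C3) $\sum\alpha_n=\infty$;
- (C4) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (C5) $\sum|\lambda_{n+1}-\lambda_n|<\infty$.

It states that $\{x_n\}$ converges strongly to the unique solution of the variational inequality

$$x^*\in S,\qquad \langle(I-h)x^*,q-x^*\rangle\ge0\quad\text{for all }q\in S. \tag{1.5}$$

Later variants add perturbations [7] or inertia and linesearches [8], and keep the contraction.

With $h=I-\tau\nabla\omega$, problem (1.5) asks for a minimizer of $\omega$ over $S$. Contractivity then requires $\omega$ to be strongly convex, as in the work of Sabach and Shtern [9]. This excludes criteria such as the squared distance to a convex set with more than one point, or a convex loss on a few further observations. For such criteria $h$ is only nonexpansive. Then (1.5) is a hierarchical fixed point problem in the sense of Moudafi and Maingé [10, 11], and its solution set $\Omega$ may contain many points.

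Two kinds of results are known for such problems and for diagonal methods related to (1.4). In finite dimensions and for bounded $\Omega$, Ogura and Yamada [12], Cabot [13], Solodov [14], and Latafat *et al.* [15] prove that $\operatorname{dist}(x_n,\Omega)\to0$. This does not give convergence of the iterates. Convergence of the iterates is obtained under the summability condition of Attouch and Czarnecki [16]. For objectives with quadratic growth, such as the lasso, that condition is ensured by square summable weights. In particular, Boţ *et al.* [17, Theorem 2.3] prove weak convergence of a diagonal proximal gradient method for weights of order $n^{-s}$ with $1/2<s\le1$. The recent work [18] also relies on a condition of this type.

In this paper we find the exact condition on the weights for the lasso. Under (C3), cut the indices into consecutive blocks of total weight about one, and record the largest weight in each block:

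$$t_n=\sum_{k<n}\alpha_k,\qquad \mathcal N_j=\{n: j\le t_n<j+1\},\qquad M_j=\max_{n\in\mathcal N_j}\alpha_n.$$

The condition is

- (C6) $\sum_{j}M_j^2<\infty$.

It is weaker than $\sum\alpha_n^2<\infty$. Under (C2)–(C4) it is equivalent to $\sum\alpha_n^3<\infty$.

For step sizes in a compact subset of $(0,2/L)$, we prove that (C2), (C3), and (C6) are necessary and sufficient for (1.4) to converge to a point of $\Omega$ for every lasso with $\|A\|^2\le L$, every nonexpansive $h$, and every $x_0$. To our knowledge, neither direction was known. Sufficiency comes from Theorem 3.6, which contains [4, Theorem 3.5]. Its structural hypotheses hold automatically for the lasso in $\mathbb R^d$ or $\ell^2$, and for the $Q$-lasso when $Q$ is a Euclidean ball or a polyhedron. The results of [16, 17] allow nonpolyhedral $S$ and nonsmooth outer objectives, and are not contained in ours.

## 2 Preliminaries

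From now on $\nabla f$ is $L$-Lipschitzian. For a nonempty closed convex set $K$, we write $P_K$, $d_K$, and $N_K$ for the projection, the distance function, and the normal cone. The letter $C$ denotes positive constants that do not depend on $n$.

**Definition 2.1** A mapping $T:H\to H$ is $\theta$-averaged, $0<\theta<1$, if $T=(1-\theta)I+\theta N$ with $N$ nonexpansive. Equivalently,

$$\|Tx-Ty\|^2\le\|x-y\|^2-\frac{1-\theta}{\theta}\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H. \tag{2.1}$$

A contraction with coefficient $\rho$ is $\frac{1+\rho}2$-averaged. The proximal operator $\operatorname{prox}_\psi(x)=\arg\min_y\{\psi(y)+\frac12\|y-x\|^2\}$ of a proper lower semicontinuous convex function $\psi$ is $\frac12$-averaged. See [19] for these facts and for the Baillon–Haddad inequality

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1L\|\nabla f(x)-\nabla f(y)\|^2. \tag{2.2}$$

Put $V_\lambda=\operatorname{prox}_{\lambda g}\circ(I-\lambda\nabla f)$. Thus $z=V_\lambda x$ if and only if $(x-z)/\lambda-\nabla f(x)\in\partial g(z)$.

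**Proposition 2.2** ([4, Propositions 3.1–3.3 and their proofs]) *Let $\lambda,\mu\in(0,2/L]$, $x\in H$, and $q\in S$. Then*

(i) *$V_\lambda$ is nonexpansive and $\operatorname{Fix}(V_\lambda)=S$;*

(ii) $\|V_\lambda x-q\|^2\le\|x-q\|^2-\frac{2-\lambda L}{2+\lambda L}\|x-V_\lambda x\|^2$;

(iii) $\|V_\lambda x-V_\mu x\|\le|1-\mu/\lambda|\,\|x-V_\lambda x\|$.

**Lemma 2.3** ([20]) *Let $K\subset H$ be nonempty, closed, and convex, and let $T:K\to K$ be nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex, and it is nonempty if $K$ is bounded. If $z_k\in K$, $z_k\rightharpoonup z$, and $z_k-Tz_k\to0$, then $Tz=z$.*

**Lemma 2.4** (Hoffman [21]) *Let $\Gamma_1,\dots,\Gamma_k$ be polyhedra in a Euclidean space $X$, let $T$ be a linear mapping from $X$ into a Hilbert space $Y$, and let $y^*\in Y$. There are $\delta_0,\kappa_0>0$ with the following property. If $z\in\Gamma_i$ and $\|Tz-y^*\|\le\delta_0$, then some $\pi\in\Gamma_i$ satisfies $T\pi=y^*$ and $\|z-\pi\|\le\kappa_0\|Tz-y^*\|$.*

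To obtain this form of Hoffman's bound, take $\delta_0$ smaller than the distance from $y^*$ to each closed set $T\Gamma_i$ that does not contain it.

We call a subset of $H$ *polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces.

**Definition 2.5** Problem (1.3) is *facially regular* if $S$ is polyhedral and, for each $\underline\lambda\in(0,2/L]$, there are $\delta>0$ and $\kappa\ge1$ with the following property. Whenever $d_S(x)\le\delta$ and $\lambda\in[\underline\lambda,2/L]$, some $\pi\in S$ satisfies

$$\|x-\pi\|\le\kappa\|x-V_\lambda x\|\qquad\text{and}\qquad x-V_\lambda x\in N_S(\pi). \tag{2.3}$$

The inequality in (2.3) is an error bound of the type introduced by Luo and Tseng [22]. The inclusion adds that the nearby solution $\pi$ can be taken on the face of $S$ exposed by the residual.

**Lemma 2.6** *Assume (C2) and (C3). The sets $\mathcal N_j$ are consecutive nonempty finite intervals. The sums $\sum_{n\in\mathcal N_j}\alpha_n$ are less than $2$ and tend to $1$, and*

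$$\frac12\sum_n\alpha_n^3\le\sum_jM_j^2\le\sum_n\alpha_n^2.$$

*If (C4) holds, then (C6) is equivalent to $\sum\alpha_n^3<\infty$.*

*Proof* The sequence $t_n$ increases to infinity in steps smaller than $1$, which gives the first assertion. For $n_j=\min\mathcal N_j$ we have $t_{n_0}=0$ and $j\le t_{n_j}<j+\alpha_{n_j-1}$ when $j\ge1$. The sum over $\mathcal N_j$ is $t_{n_{j+1}}-t_{n_j}$. This proves the second assertion, and the displayed inequalities follow.

Let $\varepsilon_j=\sum_{n\in\mathcal N_j}|\alpha_{n+1}-\alpha_n|$. Then $M_j^2\le2\alpha_n^2+2\varepsilon_j^2$ for $n\in\mathcal N_j$. Multiplying by $\alpha_n$ and summing over the block gives, for large $j$,

$$\frac12M_j^2\le2\sum_{n\in\mathcal N_j}\alpha_n^3+4\varepsilon_j^2.$$

Under (C4) we have $\sum\varepsilon_j<\infty$, and the equivalence follows. □

We will also use the elementary fact that a nonnegative sequence whose positive increments are summable has bounded variation, and hence converges.

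## 3 Strong convergence of the proximal algorithm with a nonexpansive mapping

Let $h:H\to H$ be nonexpansive and put $B=I-h$. Expanding the inequality $\|h(x)-h(y)\|^2\le\|x-y\|^2$ gives

$$\langle Bx-By,x-y\rangle\ge\frac12\|Bx-By\|^2. \tag{3.1}$$

The solution set of (1.5) is $\Omega=\operatorname{Fix}(P_Sh)$, which is closed and convex. Throughout this section we assume (C1)–(C3) and

- (H1) $\Omega$ is nonempty and bounded;
- (H2) if $\{z_k\}$ is bounded, $z_k-V_{1/L}z_k\to0$, and $\{Bz_k\}$ converges strongly, then $\{z_k\}$ has a strongly convergent subsequence.

Condition (H2) is a joint form of Petryshyn's demicompactness [23]. It always holds in finite dimensions. We also assume that at least one of the following holds:

- (R1) $\limsup\lambda_n<2/L$;
- (R2) $h$ is averaged, and (C4) and (C5) hold.

Write $V_n=V_{\lambda_n}$ and $W_n=\alpha_nh+(1-\alpha_n)V_n$. Each $W_n$ is nonexpansive, and (1.4) reads $x_{n+1}=W_nx_n$. Put

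$$r_n=x_n-V_nx_n,\qquad s_n=x_{n+1}-x_n,\qquad \Delta_n=|\alpha_{n+1}-\alpha_n|+|\lambda_{n+1}-\lambda_n|.$$

By Proposition 2.2(iii), on each bounded set we have

$$\|W_{n+1}y-W_ny\|\le C\Delta_n,\qquad \|W_ny-V_ny\|\le C\alpha_n. \tag{3.2}$$

**Proposition 3.1**

(i) *$B$ takes a single value $\zeta$ on $\Omega$. For $p\in\Omega$ and $q\in S$ we have $\langle\zeta,q-p\rangle\ge0$, with equality if $q\in\Omega$.*

(ii) *Let $\{z_k\}$ be bounded, $p_k\in\Omega$, and $\mu_k\in[\underline\lambda,2/L]$. If $z_k-V_{\mu_k}z_k\to0$ and $\limsup\langle Bz_k,z_k-p_k\rangle\le0$, then a subsequence of $\{z_k\}$ converges strongly to a point of $\Omega$. In particular, $\Omega$ is compact.*

*Proof* (i) Adding (1.5) for $p,p'\in\Omega$ gives $\langle Bp-Bp',p-p'\rangle\le0$. So $Bp=Bp'$ by (3.1). The remaining statements follow from (1.5).

(ii) By Proposition 2.2(iii), $z_k-V_{1/L}z_k\to0$. By Lemma 2.3 we may pass to a subsequence with $z_k\rightharpoonup z\in S$. Fix $p\in\Omega$. By (3.1) and (i),

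$$\langle Bz_k,z_k-p_k\rangle\ge\frac12\|Bz_k-\zeta\|^2+\langle\zeta,z_k-p\rangle.$$

The last term tends to $\langle\zeta,z-p\rangle\ge0$. Hence $Bz_k\to\zeta$ and $\langle\zeta,z-p\rangle=0$. By (H2), a further subsequence converges strongly to $z$, so $Bz=\zeta$. For $q\in S$ we get $\langle Bz,q-z\rangle=\langle\zeta,q-p\rangle\ge0$, that is, $z\in\Omega$. Taking $z_k=p_k$ proves compactness. □

**Proposition 3.2** *For all $y$ and $n$,*

$$d_\Omega(W_ny)\le d_\Omega(y)+\alpha_n\|\zeta\|. \tag{3.3}$$

*Given $0<\varepsilon<R$, there are $\eta>0$ and $n_0$ such that*

$$d_\Omega(W_ny)^2\le d_\Omega(y)^2-\eta\alpha_n \tag{3.4}$$

*whenever $n\ge n_0$, $\varepsilon\le d_\Omega(y)\le R$, and either (R1) holds or $\|y-V_ny\|\le\eta$.*

*Proof* Let $p=P_\Omega y$. Since $W_np=p-\alpha_n\zeta$, nonexpansiveness gives (3.3).

Now let $\varepsilon\le d_\Omega(y)\le R$. By (H1), such points $y$ form a bounded set. With $r=y-V_ny$ we have $W_ny-p=(V_ny-p)+\alpha_n(r-By)$. Proposition 2.2(ii) therefore gives

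$$d_\Omega(W_ny)^2\le d_\Omega(y)^2-\nu_n\|r\|^2-2\alpha_n\langle By,y-p\rangle+C_0\alpha_n(\|r\|+\alpha_n),$$

where $\nu_n=(2-\lambda_nL)/(2+\lambda_nL)\ge0$, and $C_0\ge1$ does not depend on $n$ or $y$.

There is $\eta_0>0$, independent of $n$ and $y$, such that $\|r\|\le\eta_0$ implies $\langle By,y-p\rangle\ge\eta_0$. Otherwise Proposition 3.1(ii) would give points at distance at least $\varepsilon$ from $\Omega$ that converge to a point of $\Omega$.

Put $\eta=\eta_0/(2C_0)$. If $\|r\|\le\eta$ and $\alpha_n\le\eta$, the last two terms above add up to at most $-\eta_0\alpha_n$, and (3.4) follows. If (R1) holds and $\|r\|>\eta$, the last three terms add up to at most $-\nu_n\eta^2+C\alpha_n$. Since $\liminf\nu_n>0$ in this case, (3.4) holds for large $n$. □

**Proposition 3.3** *The sequence $\{x_n\}$ is bounded.*

*Proof* Take $\eta$ and $n_0$ from Proposition 3.2 with $\varepsilon=1$ and $R=2$. Fix $p\in\Omega$ and a large $m\ge n_0$ such that $\alpha_n\|\zeta\|\le1$ for $n\ge m$. Define $y_m=p$ and $y_{n+1}=W_ny_n$. We show by induction that $d_\Omega(y_n)\le2$.

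Suppose that this holds for $y_m,\dots,y_n$. By (3.2), $\|y_{k+1}-y_k\|\le\|y_k-y_{k-1}\|+C\Delta_{k-1}$ for $m<k\le n$. Hence, under (R2),

$$\|y_n-V_ny_n\|\le\alpha_m\|\zeta\|+C\sum_{k\ge m}\Delta_k+C\sup_{k\ge m}\alpha_k.$$

Here $C$ does not depend on $m$, so the right side is at most $\eta$ if $m$ was chosen large enough.

Thus, under either (R1) or (R2), inequality (3.4) applies to $y_n$ if $d_\Omega(y_n)\ge1$. If $d_\Omega(y_n)<1$, we use (3.3). In both cases $d_\Omega(y_{n+1})\le2$. Finally, $\|x_n-y_n\|\le\|x_m-p\|$ for $n\ge m$. □

By (3.2) we now have

$$\|r_n\|\le\|s_n\|+C\alpha_n. \tag{3.5}$$

The next proposition handles step sizes that may reach $2/L$.

**Proposition 3.4** *Assume (R2).*

(i) *The sequence $\{\|s_n\|\}$ has bounded variation, $s_n\to0$, and $r_n\to0$.*

(ii) *If $\sum\alpha_n^3<\infty$ and $d_S(x_n)\le\kappa\|r_n\|$ for large $n$, then $\sum\alpha_n\|s_n\|^2<\infty$.*

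*Proof* (i) Let $h$ be $\theta$-averaged. Then $W_n$ is $(1-(1-\theta)\alpha_n)$-averaged. Put $\tilde s_n=W_nx_{n+1}-W_nx_n$. By (3.2) and (2.1),

$$\|s_{n+1}-\tilde s_n\|\le C\Delta_n,\qquad \|\tilde s_n\|^2\le\|s_n\|^2-(1-\theta)\alpha_n\|\tilde s_n-s_n\|^2.$$

Hence $\|s_{n+1}\|\le\|s_n\|+C\Delta_n$, so $\{\|s_n\|\}$ has bounded variation. Since all these vectors are bounded, we also get

$$(1-\theta)\alpha_n\|s_{n+1}-s_n\|^2\le\|s_n\|^2-\|s_{n+1}\|^2+C\Delta_n.$$

Thus $\sum\alpha_n\|s_{n+1}-s_n\|^2<\infty$. By (C4), $\sum_n|\alpha_{n+i}-\alpha_n|<\infty$ for each $i$. Consequently, for each fixed $k\ge1$,

$$\sum_n\alpha_nT_{n,k}^2<\infty,\qquad\text{where } T_{n,k}=\sum_{i=0}^{k-1}\|s_{n+i+1}-s_{n+i}\|. \tag{3.6}$$

For $q=P_Sx_n$ and all $j$ we have $\|x_{j+1}-q\|\le\|x_j-q\|+\alpha_j\|Bq\|$. Therefore $\|x_{n+k}-x_n\|\le2d_S(x_n)+C\sum_{i<k}\alpha_{n+i}$. On the other hand, $\|x_{n+k}-x_n-ks_n\|\le kT_{n,k}$. It follows that

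$$\|s_n\|\le\frac2kd_S(x_n)+T_{n,k}+C\sum_{i=0}^{k-1}\alpha_{n+i}. \tag{3.7}$$

By (3.6) and (C3), $\liminf_nT_{n,k}=0$. So $\lim\|s_n\|\le\frac2k\sup_nd_S(x_n)$ for every $k$. Hence $s_n\to0$, and $r_n\to0$ by (3.5).

(ii) Fix $k\ge4\kappa$. For large $n$, (3.5) and (3.7) give $\|s_n\|\le2T_{n,k}+C\sum_{i<k}\alpha_{n+i}$. Now use (3.6) and $\alpha_n\alpha_{n+i}^2\le\alpha_n^3+\alpha_{n+i}^3$. □

Even with an error bound, the usual estimate for $\|x_n-p\|^2$, $p\in\Omega$, loses a term of order $\alpha_n^2$ at each step. To avoid this loss, we modify the squared norm so that small steps along the normals of nearby faces do not increase it. The construction is inspired by the perceptron boundedness theorem of Block and Levin [24] and by the boundedness theorems for products of projections in [25, 26].

**Proposition 3.5** *Let $\{w_i\}$ be a finite family in a Hilbert space $E$, and let $D>0$. There are $G>0$ and functions $\Phi_a:E\to\mathbb R$, $a>0$, with the following properties.*

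(i) *$\|z\|^2\le\Phi_a(z)\le\|z\|^2+Ga^2$ and $|\Phi_a(z)-\Phi_{a'}(z)|\le G|a^2-a'^2|$.*

(ii) *Let $z^+=z-\sum_i\mu_iw_i-e$, where $\mu_i\ge0$ and $e\in E$. Suppose that $\|z^+-z\|\le Da$, and that $\langle w_i,z\rangle\ge-Da\|w_i\|$ whenever $\mu_i>0$. Then*

$$\Phi_a(z^+)\le\Phi_a(z)-2\langle e,z\rangle+Ga\|e\|.$$

*Proof* After discarding zero vectors and rescaling, the family consists of unit vectors $w_1,\dots,w_k$. For $J\subset\{1,\dots,k\}$, let $P_J$ be the orthogonal projection onto $\{w_i:i\in J\}^\perp$. Choose $\varepsilon>0$ not larger than any of the nonzero numbers $\|P_Jw_i\|$. Define

$$c_0=0,\qquad c_{l+1}=c_l+\varepsilon^{-2}\big(3D+\sqrt{c_l}\big)^2,\qquad \Phi_a(z)=\max_J\big\{\|P_Jz\|^2+c_{|J|}a^2\big\}.$$

Property (i) holds with $G=\max\{c_k,2(D+\sqrt{c_k})\}$.

For (ii), let $J$ attain the maximum at $z^+$, and put $l=|J|$ and $y=P_Jz^+$. Comparing $J$ with the empty set gives $\|z^+-y\|^2\le c_la^2$. Hence

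$$\|y-z\|\le(D+\sqrt{c_l})a. \tag{3.8}$$

We claim that $\langle w_i,y\rangle\ge0$ whenever $\mu_i>0$. If $P_Jw_i=0$, this inner product is zero. Otherwise $i\notin J$, and comparing $J$ with $J\cup\{i\}$ gives

$$\frac{\langle w_i,y\rangle^2}{\|P_Jw_i\|^2}=\|P_Jz^+\|^2-\|P_{J\cup\{i\}}z^+\|^2\ge(c_{l+1}-c_l)a^2.$$

Thus $|\langle w_i,y\rangle|\ge(3D+\sqrt{c_l})a$. But (3.8) and the hypothesis give $\langle w_i,y\rangle\ge-(2D+\sqrt{c_l})a$. So $\langle w_i,y\rangle>0$, and the claim is proved.

By the claim,

$$\|P_Jz\|^2\ge\|y\|^2+2\langle y,z-z^+\rangle\ge\|y\|^2+2\langle y,e\rangle.$$

Adding $c_la^2$ yields $\Phi_a(z)\ge\Phi_a(z^+)+2\langle y,e\rangle$. Together with (3.8), this proves (ii). □

**Theorem 3.6** *Let $h:H\to H$ be nonexpansive. Assume (C1)–(C3), (H1), (H2), and either (R1) or (R2). Let $\{x_n\}$ be generated by (1.4) from any $x_0\in H$.*

(i) *We have $d_\Omega(x_n)\to0$. In particular, if (1.5) has a unique solution, then $\{x_n\}$ converges strongly to it.*

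(ii) *If problem (1.3) is facially regular and (C6) holds, then $\{x_n\}$ converges strongly to a solution of (1.3) that solves (1.5).*

*When (C4) holds, (C6) may be replaced by $\sum\alpha_n^3<\infty$.*

*Proof* (i) We use the two-case argument familiar from [12–14]. Let $\varepsilon>0$ and $R>\max\{\varepsilon,\sup_nd_\Omega(x_n)\}$. By Propositions 3.2 and 3.4(i), there are $\eta>0$ and $n_1$ such that, for $n\ge n_1$, we have $\alpha_n\|\zeta\|\le\varepsilon$ and

$$d_\Omega(x_n)\ge\varepsilon\quad\Longrightarrow\quad d_\Omega(x_{n+1})^2\le d_\Omega(x_n)^2-\eta\alpha_n.$$

By (C3), $d_\Omega(x_n)<\varepsilon$ for some $n\ge n_1$. From that index on, this implication and (3.3) keep $d_\Omega(x_n)\le2\varepsilon$.

(ii) By (i) and facial regularity, for all large $n$ there is $\pi_n\in S$ with

$$d_S(x_n)\le\|x_n-\pi_n\|\le\kappa\|r_n\|,\qquad r_n\in N_S(\pi_n). \tag{3.9}$$

First we construct a positive sequence $a_n\to0$ such that

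$$\alpha_n+\|r_n\|\le Ca_n\ \text{ for large }n,\qquad \sum\alpha_na_n^2<\infty,\qquad \sum|a_{n+1}^2-a_n^2|<\infty. \tag{3.10}$$

Under (R2), take $a_n=\alpha_n+\|s_n\|$. Then (3.10) follows from Lemma 2.6, Proposition 3.4, (3.5), and (C4).

Under (R1), Proposition 2.2(ii) and (3.9) give $\nu\in(0,1)$ such that, for large $n$,

$$d_S(V_nx_n)^2\le d_S(x_n)^2-\nu\|r_n\|^2\le(1-\nu/\kappa^2)\,d_S(x_n)^2.$$

By (3.2), there are $\vartheta_0\in(0,1)$, $C_1$, and $n_2$ with $d_S(x_{n+1})\le\vartheta_0d_S(x_n)+C_1\alpha_n$ for $n\ge n_2$. Fix $\vartheta\in(\vartheta_0,1)$ and put

$$\bar M_j=\sum_{i=0}^j\vartheta^{j-i}M_i,\qquad a_n=\bar M_j\quad(n\in\mathcal N_j).$$

By (C6) and Young's convolution inequality, $\sum\bar M_j^2<\infty$. So $a_n\to0$, and both series in (3.10) are at most $2\sum\bar M_j^2$. Moreover, $a_n\ge\alpha_n$ and $a_{n+1}\ge\vartheta a_n$. Choose $C_2\ge C_1/(\vartheta-\vartheta_0)$ with $d_S(x_{n_2})\le C_2a_{n_2}$. By induction,

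$$d_S(x_{n+1})\le(\vartheta_0C_2+C_1)a_n\le\vartheta C_2a_n\le C_2a_{n+1},\qquad n\ge n_2.$$

Since $\|r_n\|\le2d_S(x_n)$, this proves (3.10).

Next we apply Proposition 3.5. By (i) and compactness of $\Omega$, a subsequence of $\{x_n\}$ converges strongly to some $p\in\Omega$. Write

$$S=\{p+z: z\in E,\ \langle w_i,z\rangle\le\tau_i,\ 1\le i\le k\},$$

where $E$ is a closed subspace, $w_i\in E$, and $\tau_i\ge0$. Put

$$w_0=P_E\zeta,\qquad z_n=P_E(x_n-p),\qquad \beta_n=Bx_n-\zeta.$$

Since $x_{n+1}=x_n-(1-\alpha_n)r_n-\alpha_nBx_n$, we have

$$z_{n+1}=z_n-(1-\alpha_n)P_Er_n-\alpha_nw_0-\alpha_nP_E\beta_n.$$

By (3.9) and (3.10), there is $D>0$ with $\|x_n-\pi_n\|\le Da_n$ and $\|z_{n+1}-z_n\|\le Da_n$ for large $n$. As $\pi_n-p\in E$, it follows that

$$\|z_n-(\pi_n-p)\|\le Da_n,\qquad \|z_n-(x_n-p)\|\le Da_n. \tag{3.11}$$

By (3.9) and Farkas' lemma, $P_Er_n$ is a nonnegative combination of those $w_i$, $i\ge1$, for which $\langle w_i,\pi_n-p\rangle=\tau_i\ge0$. Also $\langle w_0,\pi_n-p\rangle=\langle\zeta,\pi_n-p\rangle\ge0$. By (3.11), all these vectors satisfy $\langle w_i,z_n\rangle\ge-Da_n\|w_i\|$. So Proposition 3.5(ii) applies to the family $w_0,\dots,w_k$, with $a=a_n$ and $e=\alpha_nP_E\beta_n$.

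By (3.1) and (3.11),

$$\langle P_E\beta_n,z_n\rangle=\langle\beta_n,z_n\rangle\ge\frac12\|\beta_n\|^2-Da_n\|\beta_n\|.$$

Therefore

$$
\begin{aligned}
\Phi_{a_n}(z_{n+1})&\le\Phi_{a_n}(z_n)+\alpha_n\big[(2D+G)a_n\|\beta_n\|-\|\beta_n\|^2\big]\\
&\le\Phi_{a_n}(z_n)+\frac{(2D+G)^2}4\alpha_na_n^2.
\end{aligned}
$$

Finally, Proposition 3.5(i) gives, for large $n$,

$$\Phi_{a_{n+1}}(z_{n+1})\le\Phi_{a_n}(z_n)+C\alpha_na_n^2+G|a_{n+1}^2-a_n^2|.$$

By (3.10), the nonnegative sequence $\Phi_{a_n}(z_n)$ converges. Since $a_n\to0$, Proposition 3.5(i) and (3.11) show that $\|x_n-p\|$ converges. Its limit is zero by the choice of $p$. □

**Remark 3.7** Let $h$ be a contraction with coefficient $\rho$. Then $\Omega$ is a singleton, $h$ is averaged, and (H2) holds because $\|Bx-By\|\ge(1-\rho)\|x-y\|$. So Theorem 3.6(i) under (R2) contains [4, Theorem 3.5], including the step size $2/L$. Part (i) adapts the finite-dimensional distance results of [12–15] to (1.4) in Hilbert space. The main new statement is part (ii).

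## 4 An application to the lasso and the $Q$-lasso

We first verify the hypotheses of Theorem 3.6, by refining the error bound arguments of Luo and Tseng [22] and Robinson [27].

Suppose that $\xi-\nabla f(x)\in\partial g(z)$ and $q\in S$. Since $-\nabla f(q)\in\partial g(q)$, monotonicity of $\partial g$ and (2.2) give

$$\langle\xi,z-q\rangle\ge\frac1L\|\nabla f(x)-\nabla f(q)\|^2-\|\nabla f(x)-\nabla f(q)\|\,\|x-z\|\ge-\frac L4\|x-z\|^2. \tag{4.1}$$

**Proposition 4.1** *Let $H=\mathbb R^d$ or $\ell^2$, and let $g=\gamma\|\cdot\|_1$ with $\gamma>0$. Let $f=\phi\circ A$, where $A$ is a bounded linear operator into a Hilbert space and $\phi\ge0$ is convex with Lipschitz gradient.*

(i) *Conditions (H1) and (H2) hold for every nonexpansive $h$.*

(ii) *If $\nabla\phi$ is strongly monotone on a ball around $Aq$ for some $q\in S$, then (1.3) is facially regular.*

*Proof* (i) The function $f+g$ is coercive, so $S$ is nonempty and bounded. Lemma 2.3, applied to $P_Sh$ on $S$, gives (H1).

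Recall that $\eta\in H$ belongs to $\partial g(z)$ exactly when $|\eta_i|\le\gamma$ for all $i$ and $\eta_i=\gamma\operatorname{sgn}z_i$ whenever $z_i\ne0$. Fix $q\in S$ and put $\eta^*=-\nabla f(q)\in\partial g(q)$. The set $J=\{i:|\eta_i^*|=\gamma\}$ is finite, and there is $\gamma'\in[0,\gamma)$ with $|\eta_i^*|\le\gamma'$ for $i\notin J$. The set

$$K=\{z:\eta^*\in\partial g(z)\}=\{z: z_i=0\ (i\notin J),\ \eta_i^*z_i\ge0\ (i\in J)\}$$

is a finite-dimensional polyhedral cone. Comparing coordinates shows that

$$\eta\in\partial g(z),\quad\|\eta-\eta^*\|<\gamma-\gamma'\quad\Longrightarrow\quad z\in K. \tag{4.2}$$

Let $\{z_k\}$ be a bounded sequence with $\xi_k=L(z_k-V_{1/L}z_k)\to0$. The first inequality in (4.1) gives $\nabla f(z_k)\to\nabla f(q)$. So the subgradients $\xi_k-\nabla f(z_k)\in\partial g(V_{1/L}z_k)$ tend to $\eta^*$. By (4.2), $V_{1/L}z_k\in K$ for large $k$. This proves (H2).

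(ii) Take $q$ as in the hypothesis and put $y^*=Aq$. For $q'\in S$, the function $f+g$ is constant on $[q,q']$, so $f$ is affine there. Thus $\phi$ is affine on $[y^*,Aq']$, which forces $Aq'=y^*$. It follows that $S=\{z\in K:Az=y^*\}$. This set is polyhedral, and $\nabla f=-\eta^*$ on it.

Let $d_S(x)\le\delta$ and $\lambda\in[\underline\lambda,2/L]$. Put $z=V_\lambda x$, $r=x-z$, and $\eta=r/\lambda-\nabla f(x)\in\partial g(z)$. Then

$$\|\eta-\eta^*\|\le(2/\underline\lambda+L)\delta,\qquad\|Az-y^*\|\le\|A\|\delta.$$

For small $\delta$, (4.2) gives $z\in K$, and $Az$ lies in the ball of the hypothesis. Decrease $\delta$ if necessary, and apply Lemma 2.4 to the cones $\{w\in K:\operatorname{supp}w\subset J'\}$, $J'\subset J$. We obtain $\pi\in S$ with

$$\operatorname{supp}\pi\subset\operatorname{supp}z,\qquad\|z-\pi\|\le\kappa_0\|Az-y^*\|.$$

The nonzero entries of $\pi$ have the same signs as the corresponding entries of $z$, so $\eta\in\partial g(\pi)$. We also have

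$$r/\lambda=A^*\big(\nabla\phi(Ax)-\nabla\phi(y^*)\big)+(\eta-\eta^*). \tag{4.3}$$

For $q'\in S$, (4.3) and monotonicity of $\partial g$ give $\langle r,\pi-q'\rangle=\lambda\langle\eta-\eta^*,\pi-q'\rangle\ge0$. Hence $r\in N_S(\pi)$.

Let $m_\phi>0$ be the constant of strong monotonicity of $\nabla\phi$ on the ball, and let $L_\phi$ be its Lipschitz constant. Take the inner product of (4.3) with $z-\pi$ and use $\langle\eta-\eta^*,z-\pi\rangle\ge0$. This gives

$$\frac{\kappa_0}{\underline\lambda}\|r\|\,\|Az-y^*\|\ge m_\phi\|Az-y^*\|^2-L_\phi\|A\|\,\|r\|\,\|Az-y^*\|.$$

Thus $\|Az-y^*\|\le C\|r\|$ and $\|x-\pi\|\le(1+\kappa_0C)\|r\|$, with $C$ independent of $x$ and $\lambda$. □

**Proposition 4.2** *Let $H=\mathbb R^d$, and suppose that the graphs of $\nabla f$ and $\partial g$ are finite unions of polyhedra. Then (1.3) is facially regular.*

The hypothesis holds when $f$ and $g$ are piecewise linear-quadratic [28, Proposition 12.30].

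*Proof* The set $\Gamma=\{(x,z,\xi):\xi-\nabla f(x)\in\partial g(z)\}$ is a finite union of polyhedra $\Gamma_i$. The set $S=\{q:(q,q,0)\in\Gamma\}$ is convex and is a finite union of polyhedra, so it is a polyhedron.

Let $d_S(x)\le\delta$ and $\lambda\in[\underline\lambda,2/L]$. Put $z=V_\lambda x$, $r=x-z$, and $\xi=r/\lambda$. Then $\|r\|\le2\delta$, and $(x,z,\xi)$ belongs to some $\Gamma_i$. For small $\delta$, Lemma 2.4 with $T(x,z,\xi)=(x-z,\xi)$ and $y^*=0$ gives a point $(\pi,\pi,0)\in\Gamma_i$ with $\|x-\pi\|\le\kappa\|r\|$. In particular, $\pi\in S$.

By convexity, $(\pi+t(x-\pi),\pi+t(z-\pi),t\xi)\in\Gamma_i$ for $0<t\le1$. For $q\in S$, (4.1) yields

$$t\langle\xi,\pi+t(z-\pi)-q\rangle\ge-\frac L4t^2\|r\|^2.$$

Dividing by $t$ and letting $t\to0$, we obtain $r\in N_S(\pi)$. □

For the lasso, $\nabla f(x)=A^*(Ax-b)$. For the $Q$-lasso, $\nabla f(x)=A^*(I-P_Q)Ax$. Both gradients are $\|A\|^2$-Lipschitzian, and $\operatorname{prox}_{\lambda g}$ is soft thresholding at level $\lambda\gamma$.

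**Theorem 4.3** *Consider the lasso (1.1) in $\mathbb R^d$ or $\ell^2$, or the $Q$-lasso (1.2) in $\mathbb R^d$ with $Q$ a closed Euclidean ball or a nonempty polyhedron. Let $\|A\|^2\le L$ and $0<\underline\lambda\le\lambda_n\le2/L$, and let $h$ be nonexpansive. Assume (C2), (C3), (C6), and either (R1) or (R2). Then every sequence generated by (1.4) converges strongly to a solution of the problem that also solves (1.5).*

*Proof* Proposition 4.1(i) gives (H1) and (H2). The lasso is facially regular by Proposition 4.1(ii). If $Q$ is a polyhedron, then $P_Q$ is piecewise affine and Proposition 4.2 applies. In these cases we use Theorem 3.6(ii).

Let $Q$ be the ball with center $b$ and radius $\epsilon$. At $y\notin Q$, the Hessian of $\phi=\frac12d_Q^2$ is at least $(1-\epsilon/\|y-b\|)I$. So if $Aq\notin Q$ for some $q\in S$, Proposition 4.1(ii) and Theorem 3.6(ii) apply. Otherwise every $q\in S$ satisfies $\nabla f(q)=0$, and hence $0\in\partial g(q)$. Then $S=\{0\}$, and Theorem 3.6(i) applies. □

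We now show that the conditions on the weights are necessary. We use a convex function whose behavior alternates from one scale to the next, in the spirit of the nonconvergent central paths in [29, 30].

Let $\Sigma$ be the set of $C^2$ functions $\sigma:(0,\infty)\to[-1,1]$ with $|v\sigma'(v)|\le1$ and $|v^2\sigma''(v)|\le1$. Put $c=1/40$ and

$$\psi_\sigma(u,v)=\frac12v^2+\frac c2v^2\big(u-\sigma(|v|)\big)^2,\qquad |u|\le1,\ v\neq0.$$

Set $\psi_\sigma(u,0)=0$ for $|u|\le1$, and $\psi_\sigma(u,v)=+\infty$ for $|u|>1$.

**Lemma 4.4** *For $\sigma\in\Sigma$, the function $\psi_\sigma$ is lower semicontinuous and convex, and its set of minimizers is $[-1,1]\times\{0\}$. If $|u|\le1$, $v>0$, and $(\hat u,\hat v)=\operatorname{prox}_{\psi_\sigma}(u,v)$, then*

$$\frac v3\le\hat v\le v,\qquad\hat u=u+\frac{c\hat v^2}{1+c\hat v^2}\big(\sigma(\hat v)-u\big). \tag{4.4}$$

*This proximal point depends only on the restriction of $\sigma$ to $[v/4,\infty)$.*

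*Proof* Write $\psi=\psi_\sigma$. For $v>0$ and $|u|\le1$, put $y=u-\sigma(v)$, so that $|y|\le2$. Then

$$\psi_v=v(1+cy^2-cyv\sigma'),\qquad\psi_{uu}=cv^2,\qquad|\psi_{uv}|=c|2vy-v^2\sigma'|\le5cv,$$

$$\psi_{vv}=1+cy^2-4cyv\sigma'+cv^2\sigma'^2-cyv^2\sigma''\ge1-10c.$$

The Hessian determinant is at least $cv^2(1-35c)>0$. By symmetry in $v$, the function $\psi$ is convex on each half of the strip $|u|\le1$. It is $C^1$ on the strip, with zero gradient on $v=0$, so it is convex on the whole strip. Lower semicontinuity and the description of the minimizers are clear.

Optimality in the second variable gives $v=\hat v+\psi_v(\hat u,\hat v)$. Hence $\hat v\ne0$. Since $\psi_v(\hat u,\hat v)/\hat v\in[1-2c,1+6c]\subset[0,2]$, the bounds on $\hat v$ follow. In the first variable we minimize a quadratic. Its unconstrained minimizer is the value in (4.4), which lies in $[-1,1]$.

Finally, a change of $\sigma$ within $\Sigma$ on $(0,v/4)$ leaves $\psi$ unchanged near $(\hat u,\hat v)$. A local minimizer of the convex proximal objective is its global minimizer. □

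**Theorem 4.5** *Let $0<\underline\lambda\le\lambda_n\le2/L$ and $\alpha_n\in(0,1)$. Suppose that (C2), (C3), and (C6) do not all hold. Then there are a lasso in $\mathbb R^3$ with $m=1$ and $\|A\|^2\le L$, a proximal operator $h$, and a point $x_0$ for which (1.4) does not converge to a point of $\Omega$. If (C2) and (C3) hold, the data can be chosen so that $\{x_n\}$ has no limit.*

*Proof* Put

$$\mu=L/12,\qquad\gamma=1/\underline\lambda,\qquad\mathbf 1=(1,1,1),\qquad Ax=\sqrt\mu\,\langle\mathbf 1,x\rangle,\qquad b=\sqrt\mu\,(4+\gamma/\mu).$$

Then $\|A\|^2=L/4$. Up to a constant, the objective equals

$$\frac\mu2\big(\langle\mathbf 1,x\rangle-4\big)^2+\gamma\big(\|x\|_1-\langle\mathbf 1,x\rangle\big).$$

Hence $S=\{x\ge0:\langle\mathbf 1,x\rangle=4\}$. Let $o=(0,2,2)\in S$.

Constant mappings are proximal operators. If (C2) fails, take $h\equiv0$. Convergence $x_n\to p\in S$ would give $V_nx_n\to p\ne0$ and $\alpha_nV_nx_n=V_nx_n-x_{n+1}\to0$, a contradiction. If (C3) fails, take $h\equiv o$ and $x_0\in S\setminus\{o\}$. Then $\Omega=\{o\}$, while $x_n-o=\prod_{k<n}(1-\alpha_k)(x_0-o)$ does not tend to zero.

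From now on, (C2) and (C3) hold and $\sum M_j^2=\infty$. Introduce orthonormal coordinates $(u,v,w)$ by

$$x=o+u\frac{(0,1,-1)}{\sqrt2}+v\frac{(2,-1,-1)}{\sqrt6}-w\frac{(1,1,1)}{\sqrt3}.$$

The set $S$ lies in the plane $w=0$, and the first entry of $x$ is $(\sqrt2v-w)/\sqrt3$. For $\sigma\in\Sigma$, define

$$h(u,v,w)=\big(\operatorname{prox}_{\psi_\sigma}(u,v),1\big).$$

This is the proximal operator of the sum of $\psi_\sigma(u,v)$ and the indicator function of $\{w=1\}$. Start at $(u_0,v_0,w_0)=(0,1,0)$.

First we compute $V_n$ on the box $X=\{|u|\le1,\ 0<v\le1,\ 0\le w\le1\}$. For $x\in X$ we have $x-\lambda_n\nabla f(x)=x'+\lambda_n\gamma\mathbf 1$, where $x'$ has coordinates $(u,v,\tau w)$ and $\tau=1-\lambda_nL/4\in[1/2,1)$. Since $\|x'-o\|<2$, the last two entries of $x'$ are positive, and the first exceeds $-2\ge-2\lambda_n\gamma$. Soft thresholding of $x'+\lambda_n\gamma\mathbf 1$ therefore returns $x'$ with its first entry replaced by its positive part. With $e=\max\{\tau w-\sqrt2v,0\}$, the point $V_nx$ has coordinates

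$$(u,\tilde v,\tilde w)=\Big(u,\ v+\frac{\sqrt2}3e,\ \tau w-\frac e3\Big).$$

Thus $\tilde v=\max\{v,(v+\sqrt2\tau w)/3\}$, which gives $\max\{v,w/5\}\le\tilde v\le1$. Also $0\le\tilde w\le1$.

By Lemma 4.4, the iterates stay in $X$ and satisfy

$$w_{n+1}\ge\alpha_n,\qquad v_{n+1}\ge(1-\alpha_n)\max\{v_n,w_n/5\}, \tag{4.5}$$

$$u_{n+1}=u_n+\theta_n\big(\sigma(\hat v_n)-u_n\big),\qquad\theta_n=\alpha_n\frac{c\hat v_n^2}{1+c\hat v_n^2}\in(0,1). \tag{4.6}$$

Next we show that, for every $\sigma\in\Sigma$,

$$v_n\to0\qquad\text{and}\qquad\sum\theta_n=\infty. \tag{4.7}$$

The vector $h(o)-o$ is the unit vector in the $w$ direction, so $o\in\Omega$. Section 3 applies with the Lipschitz constant $L/4$, for which (R1) holds. By Proposition 3.1(i), every $p\in\Omega$ satisfies $h(p)-p=h(o)-o$. Its first two coordinates therefore form a fixed point of $\operatorname{prox}_{\psi_\sigma}$, so $\Omega\subset\{v=0\}$. Theorem 3.6(i) gives $v_n\to0$.

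Choose $k_j\in\mathcal N_j$ with $\alpha_{k_j}=M_j$. If $n\in\mathcal N_{j+2}$, then $n\ge k_j+2$ and $t_n-t_{k_j}<3$. For large $j$, (4.5) and the inequality $1-t\ge\exp(-2t)$ on $[0,1/2]$ give

$$v_n\ge\frac{M_j}5\prod_{k=k_j+1}^{n-1}(1-\alpha_k)\ge\frac{\exp(-6)}5M_j.$$

By Lemma 2.6, $\sum\alpha_nv_n^2=\infty$. Since $\theta_n\ge c\alpha_nv_n^2/18$, this proves (4.7).

Finally, we choose $\sigma$. Fix a $C^2$ function $\chi:\mathbb R\to[-1,1]$ with $|\chi'|,|\chi''|\le1/2$ that equals $1$ on $[0,\infty)$ and $-1$ near $-\infty$. For each $\varepsilon>0$, the functions $v\mapsto\pm\chi(\ln(v/\varepsilon))$ belong to $\Sigma$.

Start with $\sigma_0\equiv1$ and $\varepsilon_{-1}=1$. Suppose that $\sigma_k\in\Sigma$ equals $(-1)^k$ near zero. By (4.6) and (4.7), its iterates satisfy $u_n\to(-1)^k$. Pick $m_k>k$ with $|u_{m_k}-(-1)^k|<1/2$. Then pick

$$0<\varepsilon_k<\min\Big\{\frac{\varepsilon_{k-1}}2,\ \frac14\min_{n\le m_k}v_n\Big\}$$

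so small that $\sigma_k$ is constant on $(0,2\varepsilon_k]$. Let $\sigma_{k+1}$ equal $\sigma_k$ on $[\varepsilon_k,\infty)$ and $(-1)^k\chi(\ln(v/\varepsilon_k))$ on $(0,\varepsilon_k]$. This function belongs to $\Sigma$ and equals $(-1)^{k+1}$ near zero.

The pointwise limit $\sigma$ belongs to $\Sigma$ and agrees with $\sigma_k$ on $[\varepsilon_k,\infty)$. By Lemma 4.4, its iterates coincide with those of $\sigma_k$ up to the index $m_k$. Hence $|u_{m_k}-(-1)^k|<1/2$ for every $k$, and $\{x_n\}$ has no limit. □

Theorems 4.3 and 4.5, together with Lemma 2.6, give the characterization.

**Corollary 4.6** *Let $0<\underline\lambda\le\lambda_n\le2/L$ and $\alpha_n\in(0,1)$.*

(i) *Suppose that $\limsup\lambda_n<2/L$. Then (1.4) converges strongly to a solution of (1.5) for every lasso with $\|A\|^2\le L$, every nonexpansive $h$, and every $x_0$ if and only if*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_jM_j^2<\infty.$$

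(ii) *Suppose that (C4) and (C5) hold. Then the same conclusion holds for every such lasso, every averaged $h$, and every $x_0$ if and only if*

$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^3<\infty.$$

*In both cases, the weights $\alpha_n=(n+2)^{-s}$, $s>0$, are admissible exactly when $1/3<s\le1$.*

**Remark 4.7** Without (C4), cube summability is not enough. Let the $j$th block consist of the weight $(j+4)^{-1/2}$, followed by equal weights of size at most $2^{-j}$ that bring its total to $1$. Then (C2) and (C3) hold, and $\sum\alpha_n^p<\infty$ for every $p>2$. However, (C6) fails.

**Remark 4.8** Averagedness cannot be dropped from (R2). On $\mathbb R$, take $f(x)=\frac L2(x-1-\gamma/L)^2$, $g(x)=\gamma|x|$, $\lambda_n=2/L$, and $h(x)=2-x$. Then $V_nx=2-x$ on $(0,2)$. From $x_0=1/2$, the iterates alternate between $1/2$ and $3/2$, whatever the weights.

**Remark 4.9** The inclusion in (2.3) cannot be dropped from Theorem 3.6(ii). On $\mathbb R^2$, take

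$$g=0,\qquad f(x)=\frac L4\min_y\Big\{\psi_\sigma(y)+\frac12\|x-y\|^2\Big\},\qquad h(u,v)=(u,1).$$

Then $\nabla f=\frac L4(I-\operatorname{prox}_{\psi_\sigma})$ and $\Omega=S=[-1,1]\times\{0\}$. Since $\psi_\sigma\ge\frac12d_S^2$, we have $f\ge\frac L{16}d_S^2$. By convexity, $\|\nabla f\|\ge\frac L{16}d_S$. So $S$ is polyhedral and the inequality in (2.3) holds with $\pi=P_Sx$.

Let $\alpha_n=(n+2)^{-1/2}$, $\lambda_n=1/L$, and $x_0=(0,1)$. Then $\alpha_n\le v_{n+1}\le1$, and $v_n\to0$ by Theorem 3.6(i). The recursion for $u_n$ in (4.6) holds with

$$\theta_n=\frac{1-\alpha_n}4\cdot\frac{c\hat v_n^2}{1+c\hat v_n^2},$$

and $\sum\theta_n=\infty$ because $\sum\alpha_n^2=\infty$. The last part of the proof of Theorem 4.5 now gives $\sigma\in\Sigma$ for which the iterates have no limit, although (C2)–(C6) hold.

## 5 Conclusion

1. Theorem 3.6 extends the theorem of Tian and Gong [4] from contractions to nonexpansive mappings, under (H1), (H2), and either (R1) or (R2). When the variational inequality has more than one solution, facial regularity and (C6) give strong convergence to one of them.

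2. For the lasso in $\mathbb R^d$ or $\ell^2$, and for the $Q$-lasso with $Q$ a Euclidean ball or a polyhedron, no further hypothesis on the data is needed. If the step sizes lie in a compact subset of $(0,2/L)$ and the weights satisfy (C2), (C3), and (C6), every nonexpansive $h$ is allowed.

3. For such step sizes, these three conditions are also necessary for convergence to a solution of (1.5) over all lasso instances with $\|A\|^2\le L$, even if $h$ is restricted to proximal operators on $\mathbb R^3$. For power weights, the critical exponent is $1/3$, below the value $1/2$ given by the Attouch–Czarnecki approach [16, 17].
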